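# Approximability of Secure and Resilient Network Design with Heterogeneous Building and Attack Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three-stage design, attack and recovery game of Chen, Touati and Zhu when each candidate link has its own building cost and attack cost, while repair links have a common price. Let $k$ be the largest number of repair links that the designer is willing to buy, let $h=k+2$, and let $K$ be the number of binary orders of magnitude occupied by the attack costs. We give a randomized algorithm, polynomial for fixed $k$, whose design has expected loss within a factor $O(h\log^2h+h\log K)$ of the designer's equilibrium loss, whatever the size of the network. The dependence on each parameter is nearly optimal when parallel and zero-cost links are allowed. For $k\ge3$ and equal attack costs, ratio $k-1-\varepsilon$ is NP-hard. For every $\varepsilon>0$ there is a fixed $k$ for which ratio $(\log K)^{1-\varepsilon}$ is NP-hard for all large $K$. The same bounds hold for the multiway connected subgraph problem of Chakrabarty, Chekuri, Khanna and Korula, whose algorithm has ratio $O(h\log n)$ on $n$ nodes.

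## I. Introduction

The links of an infrastructure network differ from one another. A buried cable and a radio relay have different prices, and they take different efforts to disable. An operator who chooses among such links also knows that limited damage can be repaired.

Chen, Touati and Zhu [1] model protection and recovery as a three-stage game. A designer builds a network, an adversary removes links, and the designer may reconnect what remains. They study the subgame perfect equilibrium (SPE) under identical link costs. They describe the heterogeneous case as intractable and leave constrained action sets to future work.

This paper determines how intractable that case is when repair links have a common price. Recovery changes the design problem. If the designer will buy up to $k$ repair links, lasting damage requires $k+2$ components. Deterrence is therefore a condition on multiway cuts. The resulting problem was introduced by Chakrabarty, Chekuri, Khanna and Korula [2]. They obtained ratio $O(h\log n)$ for cuts with at most $h$ parts, and remarked that no better ratio was apparent even for unit capacities.

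Let $h=k+2$, and let $K$ count the binary orders of magnitude of the attack costs. Our contributions are the following.

1. We approximate the designer's SPE loss, and the problem of [2], within an expected factor $O(h\log^2h+h\log K)$, in polynomial time for fixed $k$. Forbidden links and links that cannot be attacked are allowed. For fixed $h$ and unit capacities the ratio is constant, which answers the question raised in [2].
2. We show that ratio $k-1-\varepsilon$ is NP-hard for every $k\ge3$, even with equal attack costs.
3. We show that for every $\varepsilon>0$ there is a constant $k$ for which ratio $(\log K)^{1-\varepsilon}$ is NP-hard for all large $K$. Hence, for some fixed $k$, arbitrary attack costs admit no constant ratio unless P = NP.

The hard instances use parallel links and links of zero building cost.

### A. Related Work

Network formation against a strategic adversary is studied in [3], [4]. Boesch and Chen [5] proposed multiway cuts as a measure of vulnerability, and a generalized edge connectivity appears in the jamming and recovery games of [6].

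For ordinary cuts ($h=2$), unit capacities admit ratio 2 [7], and general capacities admit ratios logarithmic in the network size [2] or in the requirement [8]. We use the constant-factor algorithm of [9] for covering all cuts below a threshold, whose constant has since been improved [10]. For $h\ge3$, we know of no earlier improvement on [2], and of no superconstant hardness for fixed $h$.

Our relaxation uses knapsack-cover inequalities [11] as in [2]. The passage from capacities to priorities follows [12]. The rounding adapts the quasi-uniform sampling of Varadarajan [13] and its refinements [14], [15]. Its counting argument uses a hierarchy in the spirit of unbreakable decompositions [16], together with heavy paths [17]. Spectral rounding [18] also bounds cuts from below, but adds a cost term proportional to $n$ times the largest link cost. Thin-tree theorems [19], [20] bound cuts from above.

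The lower bounds start from hardness theorems of Dinur, Guruswami, Khot and Regev [21] and of Chan [22]. Decoding a cheap cover into short lists of labels goes back to Lund and Yannakakis [23].

### B. Organization of the Paper

Section II defines the game, and Section III reduces it to multiway cuts. The algorithm is in Section IV and the lower bounds are in Section V. Section VI works through a small network, and Section VII discusses what remains open. The Appendix proves the counting lemma.

## II. Dynamic Game Formulation

Let $\mathcal N$ be a set of $n\ge2$ nodes and $\mathcal E$ a set of $m$ candidate links, possibly parallel. Link $e$ has building cost $c_e\ge0$ and attack cost $a_e\in(0,\infty]$. All finite data are rational. For a vector $x$ and a set $F$, we write $x(F)=\sum_{e\in F}x_e$. The symbol $\log$ denotes the binary logarithm.

Fix $\tau,\tau_R\ge0$ with $\tau_H:=1-\tau-\tau_R>0$. The designer $D$ and the adversary $A$ move with perfect information.

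(i) At time $0$, $D$ builds $\mathcal E_1\subseteq\mathcal E$.

(ii) At time $\tau$, $A$ removes $\mathcal E_A\subseteq\mathcal E_1$.

(iii) At time $\tau+\tau_R$, $D$ adds a set $\mathcal E_2$ of repair links between arbitrary nodes, at price $c_D>0$ each.

Let $\mathbb 1_F$ indicate that $(\mathcal N,F)$ is connected. The network operates for the time
$$\Theta=\tau\mathbb 1_{\mathcal E_1}+\tau_R\mathbb 1_{\mathcal E_1\setminus\mathcal E_A}+\tau_H\mathbb 1_{(\mathcal E_1\setminus\mathcal E_A)\cup\mathcal E_2},$$
and the payoffs are
$$U_D=\Theta-c(\mathcal E_1)-c_D|\mathcal E_2|,\qquad U_A=1-\Theta-a(\mathcal E_A).$$
An indifferent designer does not repair, and an indifferent adversary disconnects the network. Other ties follow any fixed rule.

The *loss* $\mathcal L(\mathcal E_1)$ is $1-U_D$ when both players respond optimally after $\mathcal E_1$. It equals downtime plus expenditure. The SPE loss is $\mathcal L^*=\min_{\mathcal E_1}\mathcal L(\mathcal E_1)$, and our ratios for the game refer to this quantity.

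The *repair capacity* $k$ is the largest integer with $kc_D<\tau_H$. The *number of scales* $K$ is the number of distinct values of $\lfloor\log a_e\rfloor$, counting $\infty$ as one value.

*Remark:* Existing links have $c_e=0$, secure links have $a_e=\infty$, and forbidden links are left out of $\mathcal E$. If the finite attack costs lie within a factor $U$ of each other, then $K\le\log U+3$.

## III. Dynamic Game Analysis

For a partition $\mathcal P$ of $\mathcal N$, let $\delta(\mathcal P)$ be the set of links joining different parts. For $\emptyset\ne S\subsetneq\mathcal N$, the cut $\delta(S)$ is the set of links leaving $S$. Let $\lambda_i(\mathcal E_1)$ be the minimum of $a(\mathcal E_1\cap\delta(\mathcal P))$ over partitions with $i$ parts, with $\lambda_i=\infty$ for $i>n$. Call $\mathcal E_1$ *deterring* if the network stays connected throughout under optimal play.

**Lemma 1.** *A design $\mathcal E_1$ is deterring if and only if*
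$$\lambda_2(\mathcal E_1)>\tau_R\quad\text{and}\quad\lambda_{k+2}(\mathcal E_1)>1-\tau.\tag{1}$$
*Its loss is then $c(\mathcal E_1)$. Put $\bar{\mathcal L}(\mathcal E_1)=c(\mathcal E_1)+1-\tau\mathbb 1_{\mathcal E_1}$. Every design satisfies $\mathcal L\le\bar{\mathcal L}$, and every non-deterring design satisfies $\mathcal L\ge\bar{\mathcal L}/(k+1)$.*

*Proof.* A disconnected network is repaired exactly when it has at most $k+1$ components. On a connected design, the best disconnecting attack therefore earns $\max\{\tau_R-\lambda_2,\,1-\tau-\lambda_{k+2}\}$, while abstaining earns $0$. A disconnected design has $\lambda_2=0$. This proves (1).

If $j\ge2$ components remain after the attack, the loss is
$$c(\mathcal E_1)+\tau(1-\mathbb 1_{\mathcal E_1})+\tau_R+\min\{\tau_H,(j-1)c_D\}.$$
The last term lies between $\tau_H/(k+1)$ and $\tau_H$. ∎

**Definition 1** (Multiway design [2]). The input is a multigraph with link costs $c_e\ge0$, positive integer capacities $u_e$, and integer requirements $R_2,\dots,R_h\ge0$, where $2\le h\le n$. The task is to find a cheapest link set $H$ such that $u(H\cap\delta(\mathcal P))\ge R_i$ for every partition $\mathcal P$ with $i$ parts, $2\le i\le h$. Here $K$ counts the values of $\lfloor\log u_e\rfloor$.

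An *upgrade instance* is a feasible instance in which only $R_h$ is positive and the zero-cost links connect all nodes.

**Lemma 2.** *(i) A $\rho$-approximation for multiway design with $h\le k+2$ and at most $2K$ scales gives a $\max\{\rho,k+1\}$-approximation of $\mathcal L^*$.*

*(ii) Upgrade instances reduce, with the ratio preserved, to games with $k=h-2$ whose attack costs are proportional to the capacities.*

*Proof.* (i) Clear denominators in (1), and replace infinite capacities by the largest requirement. This gives a multiway design instance with at most $2K$ scales. The function $\bar{\mathcal L}$ is minimized by the empty set or by a minimum spanning tree. Compare this minimum with the cost of the approximate deterring design, if one exists, and return the design with the smaller value. Lemma 1 gives the ratio.

(ii) Set $\tau=1/2$, $\tau_R=1/(4R_h)$, $c_D=\tau_H/(h-1)$ and $a_e=u_e/(2R_h-1)$. By (1), the deterring designs are the connected feasible solutions, and connectivity is free. Scale the building costs so that $c(\mathcal E)<\tau_R$. Every non-deterring design then has a larger loss than the feasible design $\mathcal E$. ∎

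## IV. SPE Approximation of the Dynamic Game

**Theorem 1.** *Multiway design has a randomized algorithm that returns a feasible solution whenever one exists, with expected cost at most*
$$O(h\log^2h+h\log K)$$
*times the optimum. Its running time is $n^{O(h)}$ times a polynomial in the input length. With $h=k+2$, the same ratio and running time hold for the SPE loss.*

We first buy a backbone, relative to which every unsatisfied partition consists of near-minimum cuts. We then round a fractional solution on those cuts. Two known results are used.

**Fact 1** (Tree packing [24, Ch. 51]). If nonnegative weights $w$ give every cut weight at least $1$, one can compute in polynomial time a distribution on polynomially many spanning trees that contains each edge $e$ with probability at most $2w_e$.

A partition of weight at most $r$ is crossed at most $2r$ times by one of these trees. All such partitions can therefore be listed in $n^{O(r)}$ times polynomial time.

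**Fact 2** (Covering small cuts [9]). Consider a capacitated graph, a threshold, and additional links with costs $c$. Suppose that a vector $z\ge0$ on the additional links has $z(\delta(S))\ge1$ for every cut whose capacity is below the threshold. Then a set of additional links that meets all these cuts and costs at most $16\,c\cdot z$ can be found in polynomial time.

### A. Rounding a Fractional Network

Throughout this subsection, $w$ is a weighting of node pairs whose minimum cut is at least $1$. We are also given a list $\mathcal S$ of nonempty proper node sets, and link sets $\mathcal E^1,\dots,\mathcal E^K\subseteq\mathcal E$.

**Proposition 1.** *Given $y\in[0,1]^{\mathcal E}$, a randomized polynomial-time algorithm finds a subset $H$ of the support of $y$ with expected cost at most $4\,c\cdot y$. For every $S\in\mathcal S$ and $i\le K$, it always satisfies*
$$|H\cap\mathcal E^i\cap\delta(S)|\ge\tfrac14\,y(\mathcal E^i\cap\delta(S))-O\big(r\log^2(2r)+r\log K\big),$$
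*where $r=w(\delta(S))$.*

A union bound over cuts would lose a factor $\log n$. The next lemma lets us take a union bound at each link instead.

**Lemma 3.** *There is an absolute constant $\gamma$ with the following property. Let the graph $Z$ consist of a spanning path and a matching, whose edges we call chords, and let $s\ge2$ be an integer. For every chord $\ell$ and integer $\omega\ge1$ there is a family $\mathcal T(\ell,\omega)$ of at most $s^{\gamma\omega}$ chord sets, such that the following holds.*

*If a cut of $Z$ has at most $s$ edges, $p\ge1$ of them on the path, then its chords can be divided into at most $p$ sequences. The sequences carry positive integer weights with sum at most $p\log(2p)$. In a sequence of weight $\omega$, the suffix starting at any chord $\ell$ belongs to $\mathcal T(\ell,\omega)$.*

*Proof.* The proof is given in the Appendix. ∎

**Lemma 4.** *Let $L$ be a multiset of copies of links, and let $0<\varepsilon\le1/4$. A randomized polynomial-time algorithm finds $L'\subseteq L$ with expected cost at most $(1/2+2\varepsilon)c(L)$ and the following property. For $S\in\mathcal S$ and $i\le K$, let $C$ consist of the copies in $\mathcal E^i\cap\delta(S)$, let $r=w(\delta(S))$, and let $s$ be the least power of two with $s\ge|C|+8r+1/\varepsilon$. Then*
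$$|C\cap L'|\ge\frac{|C|}2-\frac{8r}{\varepsilon}\Big((\gamma+5)\log(16r)\ln s+\ln K\Big).\tag{2}$$

*Proof.* Form $L^0$ by keeping each copy independently with probability $1/2+\varepsilon$. We show that the constraints (2) with a given $s$ can be met by adding a cheap set $\Pi_s$.

Let $T$ be a tree from Fact 1. The path that lists the nodes in depth-first order crosses each cut at most twice as often as $T$ does. Expand each node into a subpath, so that the copies in $\mathcal E^i$ become a matching. Apply Lemma 3 to this graph. The resulting families depend on $T$, $i$ and $s$, but not on $L^0$.

Call $P\in\mathcal T(\ell,\omega)$ *bad* if
$$|P\cap L^0|<|P|/2-\Delta_\omega,\qquad\text{where }\Delta_\omega=\big((\gamma+5)\omega\ln s+\ln K\big)/\varepsilon.$$
By Hoeffding's inequality, this has probability at most
$$\exp\big(-2(\varepsilon|P|+\Delta_\omega)^2/|P|\big)\le e^{-8\varepsilon\Delta_\omega}\le s^{-(\gamma+5)\omega}/K.$$
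Call $\ell$ *exposed for $T$* if, for some $i$ and $\omega$, its family contains a bad set. For fixed $T$, this has probability at most $2s^{-5}$. Let $\Pi_s$ contain the copies that are exposed with probability at least $1/(4s)$ over the choice of $T$. Markov's inequality gives $\mathbb E\,c(\Pi_s)\le8s^{-4}c(L)$.

Fix $L^0$ and a constraint with this value of $s$. With probability at least $1/2$, the tree $T$ crosses the cut at most $4r$ times. With probability at least $3/4$, all copies of $C$ that are exposed for $T$ lie in $\Pi_s$. Choose $T$ with both properties.

Lemma 3 divides $C$ into at most $8r$ sequences of total weight at most $8r\log(16r)$. In each sequence, the copies before the first unexposed one lie in $\Pi_s$, and the remaining suffix, if any, is not bad. Summing over the sequences shows that $L^0\cup\Pi_s$ satisfies (2).

The algorithm need not find $\Pi_s$. Each constraint asks for some integer number $d$ of further copies from a set of size at most $s$. Solve the linear relaxation of these constraints, with variables in $[0,1]$, and add the copies of value at least $1/s$. If a constraint received fewer than $d$ copies, its variables would sum to less than $d$. So the result is feasible, and it costs at most $s\,c(\Pi_s)$. Over all powers of two $s\ge1/\varepsilon$, the expected added cost is at most $8c(L)\sum_ss^{-3}\le\varepsilon c(L)$. ∎

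*Proof of Proposition 1.* Put $J=\lceil\log m\rceil$. Start with $\lfloor2^Jy_e\rfloor$ copies of each link $e$, each of mass $2^{-J}$. For $j=J,\dots,0$, do the following.

- Buy each link whose copies have total mass at least $1$. Remove its copies and record their mass as frozen.
- If $j\ge1$, apply Lemma 4 with $\varepsilon=1/(4j^2)$ and double the mass of each surviving copy.

At the end all mass is frozen, and every bought link has mass in $[1,2)$. The expected cost is at most $c\cdot y\prod_j(1+j^{-2})\le4\,c\cdot y$.

Fix $S$ and $i$. Let $\mu_j$ be the total mass, frozen or not, in $\mathcal E^i\cap\delta(S)$ at the start of round $j$. Since $|C|\le2^j\mu_j$, inequality (2) gives
$$\mu_{j-1}\ge\mu_j-\sigma_j\,r\big(\log(2r)\log(\mu_j+2r)+\log K\big),\qquad\sigma_j=O(j^32^{-j}).$$
Let $\sigma=\sum_{j\ge1}\sigma_j$, an absolute constant. For all $\mu\ge0$,
$$r\log(2r)\log(\mu+2r)\le\frac{\mu}{2\sigma}+O\big(r\log^2(2r)\big).$$
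Since $\prod_j(1-\sigma_j/(2\sigma))\ge1/2$, we obtain $\mu_0\ge\mu_J/2-O(r\log^2(2r)+r\log K)$. Finally, $\mu_J\ge y(\mathcal E^i\cap\delta(S))-1$, and at least $\mu_0/2$ links of this set are bought. ∎

### B. Building the Backbone

**Lemma 5.** *Let $w\ge0$ be a weighting, let $x\in[0,1]^{\mathcal E'}$ for a link set $\mathcal E'$, and let $\beta>0$. Suppose that $w(\delta(S))+\beta x(\delta(S))\ge\lambda$ for every cut. For $0<\eta<\lambda$, one can find in polynomial time a set $B\subseteq\mathcal E'$ such that every cut satisfies*
$$w(\delta(S))+\beta|B\cap\delta(S)|\ge\lambda-\eta,$$
*and $c(B)\le16\big(\beta/\eta+\ln(\lambda/\eta)\big)\,c\cdot x$.*

*Proof.* Start with $B=\emptyset$, and call the left side above the value of the cut. Process the numbers $d=\eta+i\beta<\lambda$, with integer $i\ge0$, in decreasing order. Before step $d$, every cut has value at least $\lambda-d-\beta$.

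A cut of value below $\lambda-d$ has $x(\delta(S)\setminus B)>d/\beta$. By Fact 2, all such cuts can be covered by new links at cost $16(\beta/d)\,c\cdot x$. Every cut then has value at least $\lambda-d$. Summing over $d$ gives the cost bound.

At most $|\mathcal E'|$ steps buy anything, and a minimum cut computation identifies the next such step. ∎

### C. The Design Algorithm

*Proof of Theorem 1.* By Lemma 2, it suffices to treat multiway design with some positive requirement. Truncate the capacities at $\max_iR_i$, which does not increase $K$. Let $\bar u_e$ be $u_e$ rounded down to a power of two, and let $\beta_1>\dots>\beta_K$ be the resulting values. Put $\theta=\max_iR_i/(i-1)$, attained at $i^*$. Then $R_i\le h\theta$ for all $i$, and $\beta_j\le2^{1-j}h\theta$.

Let $\mathcal P$ have $i\le h$ parts, and let $F$ be a link set with deficit $d=R_i-u(F\cap\delta(\mathcal P))>0$. The incidence vector of every feasible solution satisfies
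$$\sum_{e\in\delta(\mathcal P)\setminus F}\min\{u_e,d\}\,x_e\ge d.\tag{3}$$
Let $\rho=C(h\log^2h+h\log K)$ for a large absolute constant $C$. Given $x\in[0,1]^{\mathcal E}$, we either find a violated inequality (3) deterministically, or round $x$ at expected cost $O(\rho)\,c\cdot x$. The ellipsoid method with binary search on the cost then proves the theorem, as in [2], [11].

*Step 1.* Use the weights $u_ex_e$. Starting from $\{\mathcal N\}$, repeatedly split a part whose induced graph has a cut of weight below $\theta$. If $i^*$ parts are reached, they violate (3) with $F=\emptyset$.

Otherwise, join one node from each final part by a path of fewer than $h$ virtual links of weight $\theta$. These links serve only the analysis and the rounding, and are never bought. Together with the weights $\bar u_ex_e$, they give minimum cut at least $\theta/2$.

*Step 2.* For $j=1,\dots,K$, apply Lemma 5 to the links with $\bar u_e=\beta_j$. Use $\eta=\theta/(8j^2)$, and let all other current weights play the role of $w$. The minimum cut falls by less than $\theta/4$ in total.

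Each class pays only for its own links, with factor $O(hj^22^{-j}+\log(2j))$. Hence the set $B$ of bought links costs $O(h+\log K)\,c\cdot x$.

Now let $w$ equal $4\bar u_e/\theta$ on $B$ and $4$ on the virtual links. Its minimum cut is at least $1$.

*Step 3.* Buy $F=B\cup\{e:x_e\ge1/\rho\}$. A partition with positive deficit has $u(B\cap\delta(\mathcal P))<h\theta$, and hence $w(\delta(\mathcal P))\le8h$. List these partitions using Fact 1, and check (3) for each of them.

*Step 4.* If all checks pass, apply Proposition 1 with $y=\rho x$ outside $F$ and $y=0$ on $F$. Take $\mathcal E^j=\{e:\bar u_e\ge\beta_j\}$, and let $\mathcal S$ consist of the parts of the listed partitions.

The parts of one such partition have total cut weight at most $16h$. Summing over them and dividing by two gives
$$|H\cap\mathcal E^j\cap\delta(\mathcal P)|\ge\tfrac14\,y(\mathcal E^j\cap\delta(\mathcal P))-\Phi,\qquad\Phi=O(h\log^2h+h\log K).$$
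We have $\min\{\bar u_e,d\}=\int_0^d\mathbb 1[\bar u_e>\xi]\,\mathrm d\xi$, and each nonempty set $\{e:\bar u_e>\xi\}$ is some $\mathcal E^j$. Integrating and using (3), we obtain
$$u(H\cap\delta(\mathcal P))\ge\frac\rho4\sum_{e\in\delta(\mathcal P)\setminus F}\min\{\bar u_e,d\}x_e-\Phi d\ge\Big(\frac\rho8-\Phi\Big)d\ge d.$$
Since $H$ is disjoint from $F$, the set $F\cup H$ is feasible. Its expected cost is $O(\rho)\,c\cdot x$. ∎

## V. Limits of Approximation

**Theorem 2.** *The following statements hold for the SPE loss, and for multiway design with $h=k+2$, when parallel and zero-cost links are allowed.*

*(i) For every fixed $k\ge3$ and $\varepsilon>0$, approximation within $k-1-\varepsilon$ is NP-hard, even with equal attack costs (unit capacities).*

*(ii) For every $\varepsilon>0$ there are $k_0$ and $K_0$ such that, for every fixed $K\ge K_0$, approximation within $(\log K)^{1-\varepsilon}$ is NP-hard on instances with $k=k_0$ and at most $K$ scales.*

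By Lemma 2, it suffices to construct upgrade instances.

### A. Regime 1: Equal Attack Costs

*Proof of Theorem 2(i).* For $k\ge3$, minimum vertex cover in $k$-uniform hypergraphs is NP-hard to approximate within $k-1-\varepsilon$ [21]. Take the incidence graph of such a hypergraph, with a node $g_f$ for each hyperedge $f$. Let $\Delta$ be its maximum degree, and put $d=(k+2)\Delta$.

Add a hub. Join it to the other nodes by parallel links, so that each vertex has degree $d$ and each $g_f$ has degree $d+k-1$. All these links are free. Each vertex may buy one more link to the hub at cost $1$. All capacities are $1$, and $R_{k+2}=(k+1)d$.

In a partition with $k+2$ parts, let $S$ be the set of nodes outside the hub's part. If $|S|\ge k+2$, at least $(k+2)(d-\Delta)=(k+1)d$ free links cross. Otherwise $S$ consists of $k+1$ singleton parts, and the number of free crossing links is
$$(k+1)d+\sum_{g_f\in S}\big(k-1-|f\cap S|\big).$$
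This is below the requirement only if $S=f\cup\{g_f\}$ for some $f$, and then the deficit is $1$. The feasible purchases are therefore exactly the vertex covers. ∎

### B. Regime 2: Attack Costs on Many Scales

We pass through an intermediate problem.

**Definition 2** (Interval cover). There are $b$ *lines*, each a finite ordered set of points. An *item* has a cost, a priority in $\{0,\dots,N-1\}$, and two points on one line. A *demand* consists of a threshold and a nonempty interval on each line. An item *serves* the demand if its priority is at least the threshold and exactly one of its points lies in the interval on its line. Every demand is served by some item. The task is to serve all demands at minimum cost.

**Lemma 6.** *For every $b$ there is an $h$ such that, for each fixed $N$, interval cover reduces in polynomial time to upgrade instances with this $h$ and at most $N$ distinct capacities. The reduction preserves solution costs.*

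*Proof.* We build the free network in two layers. The first restricts the shape of a cheap partition, and the second selects the demands.

*The coarse layer.* Let $\nu$ be a large integer depending only on $b$. Asymptotic notation in this proof refers to $\nu\to\infty$ with $b$ fixed. For $1\le i\le2b$, put
$$n_i=2^{2b-i}\nu,\qquad N_i=n_1+\dots+n_i,\qquad\mu=\frac{b+1}\nu,\qquad\rho_i=1-(2b+1-i)\mu.$$
A *switch of type $i$* is a clique on $n_i+1$ nodes whose links have capacity $2\rho_i/(n_i+1)$. Two of its nodes are terminals.

For each demand and each line $l$, place a *left* switch of type $2l-1$ just before the interval and a *right* switch of type $2l$ just after it. Switches in the same gap are ordered arbitrarily. Number the switches of a line $1,\dots,P$, and join them in series by identifying terminals. Identify both ends of each series with a common hub, so that each line becomes a *ring*.

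For each demand, add a node $g$ joined to the hub with capacity $1$. Set $h=N_{2b}+2-b$.

A *standard partition* is obtained by deleting all links of one switch of each type and the hub link of one demand node, and taking components. It has $h$ parts and coarse capacity $C_0=N_{2b}+1-\mu\sum_iN_i$. We claim that every $h$-part partition of coarse capacity at most $C_0+1/2$ is standard.

If a switch of type $i$ meets $j+1$ parts, at least $j(2n_i+1-j)/2$ of its links cross. It thus contributes at least $\rho_i(j+\xi)$, where $\xi=j(n_i-j)/(n_i+1)$. We use the following quantities.

- $J_i$ is the sum of $j$ over the switches of type at most $i$.
- $\Xi$ is the sum of $\xi$ over all switches.
- $J$ is $J_{2b}$ plus the number of demand nodes outside the hub's part.
- $b'$ is the number of rings in which some switch has its terminals separated.

Deleting the crossing links leaves $1+J-b'\ge h$ components of the coarse layer. Hence $e:=J-N_{2b}-1\ge b'-b$. The capacity bound gives
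$$e+\rho_1\Xi\le\mu\sum_{i=1}^{2b}(J_i-N_i)+\tfrac12.\tag{4}$$
Since $J_i\le J$, the right side is at most $2b\mu e+O(1)$. Therefore $e$ and $\Xi$ are $O(1)$.

Let $x_i$ count the switches of type $i$ with $j>n_i/2$. Since $\xi\ge\min\{j,n_i-j\}/3$, we have $J_i=\sum_{l\le i}x_ln_l+O(1)$. This sum is a multiple of $n_i$. It is at most $N_{2b}+O(1)$, which is less than $2^{2b}\nu=N_i+n_i$. So the sum is at most $N_i$.

If it were smaller for some $i$, the right side of (4) would be at most $-b-1/2+o(1)$, while the left side is at least $-b$. Thus every $x_i$ equals $1$, and the right side is $1/2+o(1)$.

Let $f$ count the switches with $0<j<n_i$. Each has $\xi\ge1-o(1)$, so (4) and integrality give $e+f\le0$. Each of the $b-b'$ rings with no separated terminals contains two such switches. Hence $e+f\ge b-b'$. It follows that $b'=b$ and $e=f=0$, which proves the claim.

*The fine layer.* Let $Q$ be the number of items plus one. Put $V=Q^N$ and $W=(bP+2)V$. For a demand $g$, let $d_g$ be $Q$ raised to its threshold. Let $\operatorname{len}(g)$ be the sum, over the lines, of the position of its right switch minus the position of its left switch. Add the following free links.

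- Join $g$ to a non-terminal node of each of its $2b$ switches, with capacity $W$.
- Join the terminals of the switch at position $p$, with capacity $(W-V)p$ for a left switch and $(W-V)(P-p)$ for a right switch.
- Join $g$ to the hub, with capacity $V(bP+1-\operatorname{len}(g))-d_g$.

Consider a standard partition that isolates $g$. On ring $l$, let $\Delta_l$ be the position of the deleted right switch minus that of the deleted left switch. Let $f_g$ count the switches of $g$ outside the closed ranges between the deleted switches. The fine capacity of the partition is
$$C_1+\sum_l\big(W|\Delta_l|-(W-V)\Delta_l\big)+Wf_g-V\operatorname{len}(g)-d_g,$$
where $C_1=bW+bP(W-V)+V(bP+1)$.

A summand equals $V\Delta_l$ if $\Delta_l>0$, and is at least $W$ otherwise. If the deleted switches are those of $g$, the fine capacity is $C_1-d_g$. In every other case some $\Delta_l<0$, or $f_g\ge1$, or $\sum_l\Delta_l>\operatorname{len}(g)$. The fine capacity is then at least $C_1$.

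*The instance.* Multiply the coarse capacities by a polynomially bounded integer $\Lambda\ge2C_1$ that clears denominators, and set $R_h=\Lambda C_0+C_1$. The free network now has exactly one unsatisfied partition for each demand $g$, with deficit $d_g$.

Map each point of a line to the terminal at its place in the series. Turn each item into a link between the images of its points, discarding loops. The link has the item's cost, and its capacity is $Q$ raised to the item's priority.

This link crosses the partition of $g$ exactly when one of its two points lies in the interval of $g$. All items of priority below the threshold together have capacity less than $d_g$. The deficit is therefore met exactly when $g$ is served.

Finally, the free capacities are polynomially bounded integers, so we replace them by parallel unit links. ∎

The next lemma builds a line that behaves like a variable with $t$ values. Buying all items of one label costs at most $1$. Conversely, any cheap purchase leaves untouched a set of items that contains almost every label.

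**Lemma 7.** *For every $t\ge4$ there is a line whose items have $N=2^{O(t\log\log t)}$ priorities and carry labels in $\{1,\dots,t\}$, with the following properties.*

*(i) The items of each label cost at most $1$ in total.*

*(ii) There are thresholds indexed by $\sigma$, weights $\pi(\sigma)\ge0$ of sum at least $1/2$, and intervals $I(\sigma,z)$, such that every item set $H$ satisfies*
$$\sum_\sigma\pi(\sigma)\min\{|X(\sigma,z)|:P(\sigma,z)\cap H=\emptyset\}\le c(H).\tag{5}$$
*Here $P(\sigma,z)$ is the set of items that serve $I(\sigma,z)$ at the threshold of $\sigma$, and $X(\sigma,z)$ is the set of labels missing from $P(\sigma,z)$.*

*Proof.* Put $M=\lceil\log t\rceil+1$. Consider the words over $\{1,\dots,M\}$ of length $1$ to $t$, arranged as an ordered forest by the prefix relation. List them in postorder as $\alpha_1,\dots,\alpha_N$, so $N\le2M^t$. Give them the priorities $N-1,\dots,0$ in preorder. For a word $\alpha$ with letters $l_1,\dots,l_j$, put
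$$\pi(\alpha)=\prod_{i=1}^j2^{-(M-l_i+1)}.$$
The words of length $j$ have total weight $(1-2^{-M})^j\in[1/2,1]$.

Now take the complete binary tree of depth $N$, with leaves $z\in\{0,1\}^N$. The points of the line are the steps of a depth-first tour of this tree, so each edge has two points. Each edge from a string $z_1\cdots z_{i-1}$ to $z_1\cdots z_{i-1}1$ is an item. Its label is the length of $\alpha_i$, its priority is that of $\alpha_i$, and its cost is $\pi(\alpha_i)2^{-(i-1)}$. This gives (i).

Let $\sigma=\alpha_p$ be a word of length $t$, and use its priority as its threshold. Let $I(\sigma,z)$ be the part of the tour from the first visit of $z_1\cdots z_{p-1}$ to the visit of $z$. The edges traversed exactly once in this interval form the path between these two strings.

The prefixes of $\sigma$ are exactly the words that come no earlier than $\sigma$ in postorder and no later in preorder. So $P(\sigma,z)$ consists of the $i$th edges of the root path of $z$, for those $i$ such that $\alpha_i$ is a prefix of $\sigma$ and $z_i=1$. For $z=0$ it is empty, so the minimum in (5) exists.

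Fix $H$ and choose $z$ uniformly. Let $\chi_i$ indicate that the item leaving $z_1\cdots z_{i-1}$ belongs to $H$. Call $\alpha_i$ *lucky* if $z_i=1-\chi_i$. The luck indicators are independent fair bits, and $\chi_i$ is a function of those with index below $i$.

Call a word *selected* if each of its nonempty prefixes is the last lucky word among its siblings. The selection of $\alpha_i$ has probability $\pi(\alpha_i)$. It depends only on luck indicators of index at least $i$, so it is independent of $\chi_i$. Consequently,
$$\mathbb E\sum_{\alpha_i\text{ selected}}\chi_i=\sum_i\pi(\alpha_i)\Pr[\chi_i=1]=c(H).$$

At most one word $\sigma$ of length $t$ is selected. When it is, its prefixes are selected and lucky. Then $P(\sigma,z)$ avoids $H$, and $|X(\sigma,z)|$ is the sum of $\chi_i$ over these prefixes. This proves (5). ∎

We use the following case of Chan's theorem [22, Thm. 1.1].

**Fact 3.** Fix $r\ge3$, a prime $t\ge r$ and $\eta>0$. Let $\mathcal C=\{(x+iy)_{i=1}^r:x,y\in\mathbb F_t\}$, a balanced pairwise independent subgroup of $\mathbb F_t^r$. An instance has $r$ groups of variables and a probability distribution on constraints. A constraint takes one variable from each group and requires their values to lie in a given coset of $\mathcal C$. It is NP-hard to distinguish instances of value at least $1-\eta$ from those of value at most $t^{2-r}+\eta$.

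*Proof of Theorem 2(ii).* Fix $r\ge3$ with $2/r<\varepsilon$, and put $b=r+1$. Let $k_0=h-2$, with $h$ from Lemma 6. Take an instance of Fact 3 with a large prime $t$ and $\eta=t^{2-r}$. Let $p_q$ be the probability of constraint $q$, and let $p_v$ be the total probability of the constraints containing variable $v$.

For each variable $v$ in group $i$, append to line $i$ a copy of the line of Lemma 7, with costs multiplied by $p_v$. Identify the labels with $\mathbb F_t$. On the last line, give each constraint $q$ an *escape item* of highest priority and cost $tp_q$.

Consider a constraint $q$, a threshold index $\sigma$ and leaves $z^1,\dots,z^r$. Create a demand if the product $X(\sigma,z^1)\times\dots\times X(\sigma,z^r)$ contains no tuple satisfying $q$. The demand has the threshold of $\sigma$. On line $i\le r$, it uses $I(\sigma,z^i)$ in the copy of the $i$th variable of $q$. On the last line, it uses one point of the escape item of $q$. There are constantly many demands per constraint.

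Suppose that some assignment has value at least $1-\eta$. In each copy, buy the items labeled with the assigned value. Buy the escape items of the violated constraints as well. This serves every demand, at cost at most $r+t\eta\le r+1$.

Suppose instead that the value is at most $2t^{2-r}$, and consider a solution of cost $\Gamma\le t/4$. Sum (5) over the copies, with weights $p_v$. We obtain a single $\sigma$ and leaves $z_v$ such that no item of any $P(\sigma,z_v)$ is bought, and
$$\sum_vp_v|X_v|\le2\Gamma,\qquad\text{where }X_v=X(\sigma,z_v).$$

If the escape item of $q$ is not bought, the lists $X_v$ of its variables contain a satisfying tuple. Otherwise they would define an unserved demand. A random constraint has its escape item bought with probability at most $1/4$. Its lists have total size above $4\Gamma$ with probability at most $1/2$.

Assigning each variable a uniform value from its list, when the list is nonempty, therefore has expected value at least $\frac14(4\Gamma)^{-r}$. Hence $\Gamma\ge t^{1-2/r}/8$. This bound also holds when $\Gamma>t/4$.

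The gap is thus at least $t^{1-2/r}/(8r+8)$. Given a large $K$, Bertrand's postulate provides a prime $t=(\log K)^{1-o(1)}$ with $N\le K$. The gap then exceeds $(\log K)^{1-\varepsilon}$, and Lemma 6 completes the proof. ∎

## VI. Case Study

A small instance of Section V-A shows how recovery shapes the design. Consider a base station, seven unmanned aerial vehicles (UAVs) and seven ground relays. Identify the UAVs with the points of the Fano plane and the relays with its lines. Each relay is linked to its three UAVs. Each UAV has 12 channels to the base, and each relay has 14. These links already exist. Each UAV may add one channel to the base at cost $0.02$.

Let $a_e=0.01$ for all links, $\tau=0.405$, $\tau_R=0.095$ and $c_D=0.15$. Then $k=3$. Every cut has at least 15 links, so the first condition in (1) holds. The second requires 60 links across every five-part partition. It fails only when a relay and its three UAVs are all isolated, which takes 59 links.

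At the SPE, $D$ upgrades three collinear UAVs, since these form a smallest set meeting every line. Then $U_D=0.94$. Upgrading three non-collinear UAVs gives the same cost, degree sequence and edge connectivity. However, it misses one line, so $A$ attacks and $U_D=0.345$.

## VII. Conclusion

With a common repair price, the approximability of heterogeneous design is governed by the repair capacity and the number of attack-cost scales. The ratio $O(h\log^2h+h\log K)$ does not depend on the network size. It is optimal up to a factor $O(\log^2h)$ for equal attack costs, and the exponent of $\log K$ cannot be lowered for all fixed $h$, unless NP has randomized polynomial-time algorithms.

Three questions remain. Our lower bounds treat the parameters separately, so they do not show that the product $h\log K$ is necessary. The constant $k_0$ in Theorem 2 is large, and we do not determine the smallest repair capacity that rules out a constant ratio. Finally, our algorithm is polynomial only for fixed $k$.

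## Appendix: Proof of Lemma 3

We construct a hierarchy that depends only on $Z$ and $s$, and then follow a cut upward through it. Call an edge set *small* if it has at most $s$ edges. In this appendix the empty set counts as a cut, so cuts are closed under symmetric difference. Every cut is a disjoint union of *bonds*, that is, minimal nonempty cuts.

*Step 1: Regions.* Give each path edge weight $8s$ and each chord weight $1$. Let $d(Y)$ be the weight leaving a vertex set $Y$. Put $\kappa=32s^2$ and $q=\kappa^2$.

A *region* is a connected vertex set $A$ with $d(A)\le\kappa$. The whole vertex set and all singletons are regions. Any set $Y$ with $d(Y)\le\kappa$ has at most $\kappa$ components, and each of them is a region.

Starting from the whole vertex set, recursively divide each non-singleton region into as few regions as possible, but at least two. These are its *children*.

**(P1)** *If a region of the hierarchy is divided into two sets joined by weight at most $\kappa/2$, then one of the sets meets at most $q$ children.*

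We may assume that both sets are nonempty. One of them, $Y$, has $d(Y)\le\kappa$. Suppose that it contains $t$ children and splits $t'$ children. Children are connected, so $t'\le\kappa/2$, and we may assume $t\ge1$.

While some child $B$ has $d(B\setminus Y)>d(B)$, replace $Y$ by $Y\setminus B$. The inequality $d(B)+d(Y)\ge d(B\setminus Y)+d(Y\setminus B)$ shows that this lowers $d(Y)$. The $t$ whole children remain in $Y$.

At the end, replace the $t+t'$ children by the components of $Y$ and of the $t'$ sets $B\setminus Y$. This is another division into at least two regions. By minimality, $t+t'\le\kappa+\kappa t'\le q$.

*Step 2: Settled chords.* A *strand* of a region $A$ is a maximal subpath of the spanning path inside $A$. There are at most $4s$ strands. Contract each of them in $Z[A]$. Call the maximal $(2s+1)$-edge-connected subgraphs of the result *blocks*, allowing a single vertex with its loops.

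A chord is *settled in $A$* if it lies in a block. The blocks arise by repeatedly removing cuts of at most $2s$ chords, so at most $8s^2$ chords inside $A$ are unsettled.

Let $Q_A$ be the graph on $A$ formed by the strands and the settled chords. Contraction preserves edge connectivity, so $Q_B\subseteq Q_A$ for every child $B$ of $A$. At the root, $Q_A=Z$. The definition of blocks gives the next property.

**(P2)** *A nonempty cut of $Q_A$ without path edges has more than $2s$ edges.*

Call two edge sets *equivalent* if their symmetric difference is a cut of $Z$. If two subsets of $Q_A$ are equivalent, then both or neither are cuts of $Q_A$.

**(P3)** *The small cuts of $Q_A$ with $\omega\ge1$ path edges fall into $s^{O(\omega)}$ equivalence classes.*

In each block, choose a $(2s+1)$-edge-connected spanning subgraph by taking $2s+1$ successive maximal forests. Mark the ends of the chosen chords, and all vertices of $A$ incident with an edge outside $Q_A$. The $O(s^2)$ marks divide the strands into $O(s^2)$ segments. It suffices to show that two small cuts with equally many edges in each segment are equivalent.

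Let $Y$ be the symmetric difference of their sides. Its cut has an even number of edges in each segment. So $Y$ contains all or none of the marks of each strand. At most $2s$ chosen chords leave $Y$, so it contains all or none of the marks of each block.

The blocks correspond to the components of $Q_A$. Complementing $Y$ within some components, we may assume that it contains no mark. Its cut in $Q_A$ is then also its cut in $Z$, which proves (P3).

**(P4)** *Each child $B$ of $A$ has a set $N(B)$ of $s^{O(1)}$ children of $A$ with the following property. Let $F'$ and $F''$ be disjoint nonempty subsets of a small bond of $Q_A$ that together contain all its path edges. Then some edge of $F'$ has an end in a child $B$, and some edge of $F''$ has an end in a member of $N(B)$.*

A *slide* is a subpath, possibly trivial, of a strand of $A$ that meets at most $q$ children. Start at a vertex of $B$ or at an end of any strand of $A$. Follow a slide, then at most one edge, then another slide. Let $N(B)$ contain all children reached in this way. Each child has at most $4s$ strands and at most $\kappa$ outgoing edges, so $|N(B)|=s^{O(1)}$.

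A small bond divides a component of $Q_A$ into two connected sides. Either side is joined to the rest of $A$ by weight at most $8s^2+8s^2=\kappa/2$, counting the unsettled chords. By (P1), one side $Y$ meets at most $q$ children. Its maximal subpaths are therefore slides.

Call such a subpath *initial* if it is a whole strand of $A$ or contains an end of an edge of $F'$. Call it *final* if it contains an end of an edge of $F''$. A maximal subpath that is not a whole strand ends at a path edge of the bond, so each is initial or final. Both kinds occur. Since $Y$ is connected, an initial and a final subpath coincide or are joined by an edge. This proves (P4).

*Step 3: Clusters.* Fix a small cut $F$ of $Z$ with $p$ path edges. Working upward, we divide each set $F\cap Q_A$ into nonempty cuts of $Q_A$, called *clusters*. A singleton region has none.

At a region $A$, retain the clusters of its children that are still cuts of $Q_A$. Call the other clusters of the children *broken*. Removing the retained clusters from $F\cap Q_A$ leaves a cut of $Q_A$. Decompose this cut into bonds. Take its finest partition in which every bond and every broken cluster lies within one class. These classes are the clusters *born* at $A$.

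The *constituents* of a cluster born at $A$ are its broken clusters and its path edges that join different children. Its remaining edges are its *new chords*. Each chord $\ell$ of $F$ is new in exactly one cluster, which is born at the smallest region $A$ with $\ell\in Q_A$. By (P2), every bond and every cluster considered here contains a path edge.

Under inclusion, the clusters form a forest with at most $p$ leaves. Join each non-leaf cluster to a child cluster with the most path edges. This divides the forest into at most $p$ chains. The *weight* of a chain is the number of path edges in its top cluster.

Passing from the top of a chain to its parent at least doubles the number of path edges. Hence each path edge lies in at most $\log(2p)$ tops, and the weights sum to at most $p\log(2p)$.

For each chain, list the new chords of its clusters from bottom to top, using a fixed order of the chords within a cluster. These are the required sequences.

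*Step 4: Counting suffixes.* Let $\mathcal T(\ell,\omega)$ contain all suffixes that start at $\ell$ in a sequence of weight $\omega$, over all small cuts $F$. Such a suffix comes from the upper part $C_1\subset\dots\subset C_j$ of a chain, where $j\le s$ and $\ell$ is new in $C_1$.

We encode $j$, all constituents of $C_1$, and, for $i\ge2$, all constituents of $C_i$ other than $C_{i-1}$. These constituents are disjoint. Each contains a path edge, and together they contain $\omega$ path edges.

When encoding $C_1$, regard $\ell$ as known. When encoding $C_i$ for $i\ge2$, regard $C_{i-1}$ as known. A constituent becomes known once it is encoded.

As long as an unknown constituent of $C_i$ remains, some bond of $C_i$ meets both a known object and an unknown constituent. Otherwise, the bonds meeting known objects and those meeting unknown constituents would give a finer partition in Step 3. Every path edge of this bond lies in a constituent, so (P4) applies. We can therefore encode one more constituent by giving:

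- the index $i$;
- a known object, and one of the at most two children $B$ that it meets;
- a child $B'\in N(B)$;
- either a path edge leaving $B'$, or the number $\omega'$ of path edges and the equivalence class of a cluster of $B'$.

By (P3) and (P4), a constituent with $\omega'$ path edges has $s^{O(\omega')}$ possible codes. There are thus $s^{O(\omega)}$ codes in all.

It remains to check that $\ell$ and the code determine the suffix. The chord $\ell$ determines the birth region of $C_1$. Suppose that the birth region $A$ of $C_i$ is known. The code, together with the class of $C_{i-1}$ when $i\ge2$, determines the equivalence class of the union of the constituents of $C_i$.

This class determines the new chords of $C_i$. Indeed, two possible sets of new chords would differ by a cut of $Q_A$ with at most $2s$ edges and no path edge, and such a cut is empty by (P2).

The class of $C_i$ is now known. It determines the first ancestor of $A$ in whose graph $C_i$ is no longer a cut, and this ancestor is the birth region of $C_{i+1}$. By induction the whole suffix is determined, so $|\mathcal T(\ell,\omega)|\le s^{\gamma\omega}$ for an absolute constant $\gamma$. ∎

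## References

[1] J. Chen, C. Touati, and Q. Zhu, "A dynamic game approach to strategic design of secure and resilient infrastructure network," arXiv:1906.07185, 2019.

[2] D. Chakrabarty, C. Chekuri, S. Khanna, and N. Korula, "Approximability of capacitated network design," *Algorithmica*, vol. 72, 2015; arXiv:1009.5734.

[3] M. Dziubiński and S. Goyal, "Network design and defence," *Games Econ. Behav.*, vol. 79, 2013.

[4] C. Bravard, L. Charroin, and C. Touati, "Optimal design and defense of networks under link attacks," *J. Math. Econ.*, vol. 68, 2017.

[5] F. T. Boesch and S. Chen, "A generalization of line connectivity and optimally invulnerable graphs," *SIAM J. Appl. Math.*, vol. 34, 1978.

[6] Y. Nugraha, A. Cetinkaya, T. Hayakawa, H. Ishii, and Q. Zhu, "Dynamic resilient network games with applications to multiagent consensus," *IEEE Trans. Control Netw. Syst.*, vol. 8, 2021.

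[7] S. Khuller and U. Vishkin, "Biconnectivity approximations and graph carvings," *J. ACM*, vol. 41, 1994.

[8] I. Bansal, J. Cheriyan, S. Khanna, and M. Simmons, "Improved approximation algorithms for capacitated network design and flexible graph connectivity," in *Proc. ICALP*, 2025.

[9] I. Bansal, J. Cheriyan, L. Grout, and S. Ibrahimpur, "Improved approximation algorithms by generalizing the primal-dual method beyond uncrossable functions," *Algorithmica*, vol. 86, 2024.

[10] Z. Nutov and E. Koren, "A 4.542-approximation for the Small Cuts Cover problem via a multi-rate primal-dual algorithm," arXiv:2611.22910, 2026.

[11] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," in *Proc. SODA*, 2000.

[12] D. Chakrabarty, E. Grant, and J. Könemann, "On column-restricted and priority covering integer programs," in *Proc. IPCO*, 2010.

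[13] K. Varadarajan, "Weighted geometric set cover via quasi-uniform sampling," in *Proc. STOC*, 2010.

[14] T. M. Chan, E. Grant, J. Könemann, and M. Sharpe, "Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling," in *Proc. SODA*, 2012.

[15] N. Bansal and K. Pruhs, "Weighted geometric set multi-cover via quasi-uniform sampling," in *Proc. ESA*, 2012.

[16] D. Lokshtanov, S. Saurabh, and V. Surianarayanan, "A parameterized approximation scheme for Min $k$-Cut," in *Proc. FOCS*, 2020.

[17] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. Syst. Sci.*, vol. 26, 1983.

[18] L. C. Lau and H. Zhou, "A spectral approach to network design," in *Proc. STOC*, 2020.

[19] N. Klein, N. Olver, and Z. S. Yeoh, "Thin trees for near minimum cuts," arXiv:2605.12669, 2026.

[20] OpenAI, "The strong thin tree conjecture," preprint, github.com/openai/math, 2026.

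[21] I. Dinur, V. Guruswami, S. Khot, and O. Regev, "A new multilayered PCP and the hardness of hypergraph vertex cover," *SIAM J. Comput.*, vol. 34, 2005.

[22] S. O. Chan, "Approximation resistance from pairwise-independent subgroups," *J. ACM*, vol. 63, 2016.

[23] C. Lund and M. Yannakakis, "On the hardness of approximating minimization problems," *J. ACM*, vol. 41, 1994.

[24] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
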